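# The Critical Relaxation Parameter for Bregman Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Bregman projections of Censor and Herman were introduced for parameters in $[0,1]$. They remain well defined for larger parameters when the Legendre function $f$ has an everywhere finite conjugate. For every such $f$ on $R^n$, $n\ge 2$, we find the critical parameter. It equals $1+\beta(f)$, where $\beta(f)\in[0,1]$ measures the central symmetry of the Bregman balls of the conjugate. Below this value the block-iterative algorithm converges, under the control condition of Censor and Herman, on every convex feasibility problem with a solution in the zone of $f$. Above it the cyclic algorithm fails on some consistent linear system and, for $n\ge3$, a periodic control fails on just three polyhedral sets. The critical parameter exceeds $1$ exactly when $f$ is finite and has a doubling Monge–Ampère measure, and it equals $2$ only for quadratics. For finite $f$ we also find the critical parameter of the De Pierro–Iusem relaxation. It is never larger, and it can be strictly smaller.

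**Key Words.** convex feasibility, Bregman projections, overrelaxation, periodic orbits, symmetry coefficient, Monge–Ampère measure.

## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subseteq R^n$ that intersect, the *convex feasibility problem* asks for a point common to all of them. Projection algorithms look for one by moving toward individual sets, and a *relaxation parameter* $\lambda$ scales each move. With orthogonal projections every constant $\lambda\in(0,2)$ gives convergence, in sequential and in block-iterative form, see Gubin, Polyak and Raik [12] and Aharoni and Censor [1].

Bregman [4] replaced the squared Euclidean distance by

$$D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .\tag{1}$$

Here $f$ will be a Legendre function with *zone* $S=\operatorname{int}(\operatorname{dom}f)$. The *Bregman projection* $P_\Omega(x)$ of $x\in S$ minimizes $D_f(\cdot,x)$ over the closed convex set $\Omega$. It has been relaxed in two ways. Censor and Herman [7] define $P_{\Omega,\lambda}(x)$ by

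$$\nabla f(P_{\Omega,\lambda}(x))=(1-\lambda)\nabla f(x)+\lambda\nabla f(P_\Omega(x)).\tag{2}$$

The earlier construction of De Pierro and Iusem [8] applies to a hyperplane $H=\{y\mid\langle a,y\rangle=b\}$ and shifts it:

$$Q_{H,\lambda}(x):=P_{\widetilde H}(x),\qquad \widetilde H=\{y\mid\langle a,y\rangle=(1-\lambda)\langle a,x\rangle+\lambda b\}.\tag{3}$$

For a half-space one applies (3) to the bounding hyperplane if $x$ lies outside, and leaves $x$ fixed otherwise. For $\lambda\in[0,1]$, each step (3) is a step (2) with some parameter in $[0,1]$, and the block-iterative algorithm built on (2) converges [7, Proposition 3 and Theorem 6].

Steps longer than the exact one have been justified in several related settings, each time by a sufficient condition. Schechter [19] and Brewster and Kannan [5] did this for nonlinear successive overrelaxation, and Kiwiel [15] admits steps that pass a dual ascent test. For Sinkhorn's algorithm, Thibault, Chizat, Dossal and Papadakis [20] adapt $\lambda$ so that a Kullback–Leibler distance keeps decreasing, and Lehmann, von Renesse, Sambale and Uschmajew [16] give a safe range that depends on the data. Bauschke, Bolte and Teboulle [2] lengthen Bregman gradient steps by means of a *symmetry coefficient*.

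The violation of such a condition does not by itself make an algorithm fail. On a single hyperplane, for example, repeating (2) converges for all $\lambda\in(0,2)$, even if some steps increase the Bregman distance to every solution.

This leads to three questions. (i) For a given $f$, what number replaces the Euclidean bound $2$? (ii) Which functions $f$ tolerate any overrelaxation? (iii) Do (2) and (3) tolerate the same amount?

The answers involve two constants. With $g=f^*$ assumed finite on $R^n$, let

$$\beta(f):=\max\{t\ge0\mid D_g(v-th,v)\le D_g(v+h,v)\ \text{ for all }v,h\in R^n\},\tag{4}$$

$$\alpha(f):=\inf\{D_f(x,y)/D_f(y,x)\mid x,y\in S,\ x\ne y\}.\tag{5}$$

Thus every ball $\{u\mid D_g(u,v)\le r\}$, reflected through $v$ and shrunk by the factor $\beta(f)$, fits inside itself. The number $\alpha(f)$ is the symmetry coefficient of [2].

We prove that for $n\geq2$ the critical parameter of (2) is $1+\beta(f)$ and that, when $S=R^n$, the critical parameter of (3) is $1+\alpha(f)$. *Critical* means that smaller positive constant parameters give convergence on all problems with a solution in $S$, while each larger one fails on some such problem. We make no general claim at the critical value itself.

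The convergence half adapts the argument of [7]. The main contribution is the converse, which turns a single step that increases a Bregman distance into an exactly periodic orbit. As in the work of Goujaud, Dieuleveut and Taylor [11] on first-order methods, we design the orbit first and the problem afterwards. In our setting $f$ is prescribed, and all the sets must share a point.

Section 2 analyzes a single step and Section 3 proves convergence. Section 4 constructs periodic orbits for linear systems, and Section 5 does so with three sets. Section 6 answers questions (ii) and (iii), and Section 7 computes examples. The background results that we use are stated in the Appendix (Section 8).

## 2 Overrelaxation of Bregman Projections

The following condition is in force throughout.

**Condition 1** *The function $f$ is Legendre and $g=f^*$ is finite on $R^n$. All sets onto which we project are closed, convex and meet $S$. In statements about $Q$, the zone $S$ is $R^n$ and the sets are hyperplanes or half-spaces.*

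Finiteness of $g$ is what makes overrelaxation well defined. If (2) is solvable for some $\lambda>1$, all $x$ and all singletons $\Omega$, then the open set $\nabla f(S)$ is mapped into itself by the dilation of ratio $\lambda$ about any of its points, so it is $R^n$. Likewise, if $S\neq R^n$ and $\lambda>1$, the hyperplane $\widetilde H$ of (3) can miss $S$.

By Theorem 17, $g$ is strictly convex and continuously differentiable, and $\nabla f:S\to R^n$ is a homeomorphism with inverse $\nabla g$. We call $\nabla f(x)$ the *dual point* of $x$. For $z\in S$ put

$$G_z(u):=D_f(z,\nabla g(u))=D_g(u,\nabla f(z))=g(u)-\langle z,u\rangle+f(z).\tag{6}$$

This function is strictly convex and vanishes only at its minimizer $\nabla f(z)$, so its sublevel sets are compact.

We abbreviate $\alpha(f),\beta(f)$ to $\alpha,\beta$. By (6), replacing $f$ by $g$ in (5) does not change $\alpha$, and clearly $\alpha\le1$. The inequality in (4) holds precisely for $t\in[0,\beta]$. Applying it twice gives $D_g(v+t^2h,v)\le D_g(v+h,v)$, so $\beta\le1$.

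The next proposition recovers a hyperplane from the step it produces. For $\lambda=1+t$ with $0<t<1$, define

$$c_P(u,w):=\Big\langle u-w,\nabla g\Big(\frac{tu+w}{\lambda}\Big)\Big\rangle,\qquad c_Q(u,w):=\Big\langle u-w,\frac{t\nabla g(u)+\nabla g(w)}{\lambda}\Big\rangle.\tag{7}$$

When a statement holds for both relaxations we write $c$ for the corresponding function.

**Proposition 2** *Let $1<\lambda<2$ and $u\ne w$.*

*(i) We have $\langle u-w,\nabla g(w)\rangle<c(u,w)<\langle u-w,\nabla g(u)\rangle$.*

*(ii) The relaxed projection onto a hyperplane $H$ maps $\nabla g(u)$ to $\nabla g(w)$ if and only if $H=\{y\mid\langle u-w,y\rangle=c(u,w)\}$. The relaxed projection onto the half-space $\{y\mid\langle u-w,y\rangle\le c(u,w)\}$ also maps $\nabla g(u)$ to $\nabla g(w)$.*

*(iii) With $v=(tu+w)/\lambda$ and $h=u-v$, so that $w=v-th$,*

$$g(u)-g(w)-c_P(u,w)=D_g(v+h,v)-D_g(v-th,v),\tag{8}$$

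$$g(u)-g(w)-c_Q(u,w)=\big(D_g(u,w)-tD_g(w,u)\big)/\lambda.\tag{9}$$

**Proof.** Part (i) follows from the strict monotonicity of $\nabla g$, and (iii) follows by expanding the right-hand sides.

For (ii), formula (2) produces $w$ exactly when $P_H(\nabla g(u))=\nabla g(v)$. By Theorem 18 this means that $\nabla g(v)\in H$ and that $u-v=(u-w)/\lambda$ is normal to $H$. Formula (3) produces $w$ exactly when $u-w$ is normal to $H$ and $\nabla g(w)\in\widetilde H$. With $a=u-w$, the last condition reads $b=c_Q(u,w)$. By (i), the point $\nabla g(u)$ lies outside the stated half-space, so the half-space acts on it as its boundary does. ■

**Proposition 3** *Let $x\in S\setminus\Omega$ and $z\in\Omega\cap S$. If $0<\lambda<1+\beta$ or $\lambda=1$, then $D_f(z,P_{\Omega,\lambda}(x))<D_f(z,x)$. The same holds for $Q$, with $\alpha$ in place of $\beta$.*

**Proof.** Let $p=P_\Omega(x)$, $u=\nabla f(x)$ and $v=\nabla f(p)$. For either relaxation the new dual point is $w=u+s(v-u)$ with $s>0$, and $s\le1$ when $\lambda\le1$. By Theorem 18,

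$$G_z(u)-G_z(w)=G_p(u)-G_p(w)+s\langle u-v,p-z\rangle\ge G_p(u)-G_p(w).$$

If $s\le1$ the last quantity is positive, because $v$ minimizes $G_p$. If $\lambda>1$, the step coincides with the relaxed projection onto the hyperplane through $p$ with normal $u-v$. Proposition 2(ii) then gives $G_p(u)-G_p(w)=g(u)-g(w)-c(u,w)$. This is positive by (8) when $t<\beta$, and by (9) when $t<\alpha$. ■

## 3 A Convergence Theorem

The block-iterative scheme of [7] is

$$\nabla f(x^{k+1})=\sum_{i=1}^m\omega_i^k\,\nabla f\big(P_{C_i,\lambda_i^k}(x^k)\big),\qquad \omega_i^k\ge0,\quad\sum_{i=1}^m\omega_i^k=1.\tag{10}$$

Sequential algorithms arise when one weight equals $1$ at each step. Call $i$ *active* at step $k$ if $\omega_i^k\lambda_i^k>0$. We retain the control condition of [7].

**Condition 4** *Every index is active infinitely often, and there is an $\varepsilon>0$ with $\omega_i^k\lambda_i^k\ge\varepsilon$ whenever $i$ is active at step $k$.*

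**Theorem 5** *Let $C=\cap_{i=1}^mC_i$ meet $S$, and assume Conditions 1 and 4. Let $0\le\lambda_i^k\le\Lambda$, where $\Lambda<1+\beta$ or $\Lambda=1$. Then every sequence generated by (10) from $x^0\in S$ converges to a point of $C\cap S$. The same holds for $Q$, with $\alpha$ in place of $\beta$.*

**Proof.** Let $u^k=\nabla f(x^k)$. Proposition 3 and the convexity of $G_z$ give

$$G_z(u^{k+1})\le G_z(u^k)\quad\text{if } z\in S\text{ belongs to all sets active at step }k.\tag{11}$$

Fix $z\in C\cap S$. Then $\{u^k\}$ is bounded and $G_z(u^k)$ decreases to a limit $\gamma$. Take a subsequence $u^{k_l}\to u^*$ and put $x^*=\nabla g(u^*)\in S$.

Suppose that $x^*\notin C$. Let $\mu_l\ge k_l$ be the first step at which a set not containing $x^*$ is active. By (11), $G_{x^*}(u^{\mu_l})\le G_{x^*}(u^{k_l})\to0$, so $u^{\mu_l}\to u^*$. Along a further subsequence the weights and parameters at step $\mu_l$ converge to limits $\omega_i,\lambda_i$, with $\omega_j\lambda_j\ge\varepsilon$ for some $j$ such that $x^*\notin C_j$. Continuity (Lemma 19), convexity and Proposition 3 yield

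$$\gamma=\lim_l G_z(u^{\mu_l+1})\le\sum_i\omega_iD_f\big(z,P_{C_i,\lambda_i}(x^*)\big)<D_f(z,x^*)=\gamma,$$

a contradiction. Hence $x^*\in C$, and (11) shows that $G_{x^*}(u^k)$ decreases to $0$. Thus $x^k\to x^*$. The proof for $Q$ is identical. ■

## 4 Periodic Orbits for Linear Systems

For $\lambda\ge2$ both relaxations fail on one hyperplane. Indeed, (2) multiplies $\nabla f(x)-\nabla f(P_H(x))$ by $1-\lambda$ without changing $P_H(x)$, and (3) multiplies $\langle a,x\rangle-b$ by $1-\lambda$. So let $n\ge2$ and $\lambda=1+t$ with $0<t<1$.

Given $z\in S$, write $G=G_z$ and

$$\Phi(u,w):=c(u,w)-\langle u-w,z\rangle.\tag{12}$$

This is (7) with $G$ in place of $g$. By Proposition 2(ii), $\Phi(u,w)=0$ if and only if $u=w$ or the move from $u$ to $w$ is a relaxed projection onto a hyperplane through $z$. We call $w$ *reachable* from $u$ if finitely many such moves lead from $u$ to $w$.

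The first lemma shows that overrelaxed steps can reproduce a strictly underrelaxed step exactly.

**Lemma 6** *If $\langle\nabla G(w),u-w\rangle>0$, then $w$ is reachable from $u$.*

**Proof.** Let $a=(u-w)/\|u-w\|$. We introduce a coordinate $\kappa$ on the line through $u$ and $w$. For $P$ it is the signed distance, in the direction $a$, from the minimizer of $G$ on the line. For $Q$ it is $\kappa(y)=\langle a,\nabla G(y)\rangle$. In both cases $\kappa$ is continuous and strictly increasing in the direction $a$, and for $y,y'$ on the line,

$$\operatorname{sign}\Phi(y,y')=\operatorname{sign}\big[(\kappa(y)-\kappa(y'))\,(t\kappa(y)+\kappa(y'))\big].\tag{13}$$

The hypothesis gives $\kappa(u)>\kappa(w)>0$. By subdividing the segment $[u,w]$, we may assume that $\kappa(w)>t^2\kappa(u)$.

For a unit vector $e$, let $y(e)$ be the dual point of the relaxed projection of $\nabla g(u)$ onto the hyperplane through $z$ with normal $e$. It is continuous in $e$ by Lemma 19.

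If $e$ is orthogonal to $\nabla G(u)=\nabla g(u)-z$, then $y(e)=u$, and $\Phi(y(e),w)>0$ by (13). If $e=a$, then $y(e)$ lies on our line and $\kappa(y(e))=-t\kappa(u)$, so $\Phi(y(e),w)<0$ by (13). The unit sphere is connected, hence $\Phi(y(e),w)=0$ for some $e$. The two moves from $u$ to $y(e)$ to $w$ prove the lemma. ■

**Lemma 7** *If $G(w)>G(u)>0$, there are points $w=u^0,u^1,\dots,u^N=u$ with*

$$\langle\nabla G(u^{j+1}),u^j-u^{j+1}\rangle>0,\qquad 0\le j<N.\tag{14}$$

*Consequently $u$ is reachable from $w$.*

**Proof.** Let $o=\nabla f(z)$. Along each ray from $o$, the function $G$ increases from $0$ to $\infty$, with positive derivative away from $o$. Choose a smooth path $e(s)$, $0\le s\le1$, on the unit sphere from the direction of $w-o$ to that of $u-o$. Let $\gamma(s)$ be the point of the ray in direction $e(s)$ at which $G=(1-s)G(w)+sG(u)$.

By the implicit function theorem $\gamma$ is continuously differentiable. Therefore, uniformly in $s$,

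$$\langle\nabla G(\gamma(s+\delta)),\gamma(s)-\gamma(s+\delta)\rangle=\delta\,(G(w)-G(u))+o(\delta).$$

The points $u^j=\gamma(j/N)$ satisfy (14) for large $N$. The last assertion follows from Lemma 6. ■

**Theorem 8** *Assume Condition 1 and let $n\ge2$.*

*(i) If $1+\beta<\lambda<2$, there is a finite list of hyperplanes with a common point in $S$ on which the cyclic algorithm with steps $P_{H,\lambda}$ has a nonconstant periodic orbit. The same holds for $Q$ if $1+\alpha<\lambda<2$.*

*(ii) If $1+\beta<\lambda<2$, there is a finite list of polytopes in $S$ with a common interior point on which the cyclic algorithm with steps (2) has an attracting nonconstant periodic orbit. In particular it fails to converge from an open set of initial points.*

**Proof.** By (4) and (8), or by (5) and (9), there are $u\ne w$ with

$$g(u)-g(w)<c(u,w).\tag{15}$$

Both sides of (15) lie strictly between the outer terms in Proposition 2(i). Since $S$ is convex, for each $b\in[g(u)-g(w),c(u,w)]$ there is a $z\in S$ with $\langle u-w,z\rangle=b$. Any such $z$ differs from $\nabla g(u)$, and

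$$\Phi(u,w)=c(u,w)-b,\qquad G(w)-G(u)=b-(g(u)-g(w)),\qquad G(u)>0.\tag{16}$$

(i) Take $b=c(u,w)$. A hyperplane through $z$ then moves $u$ to $w$. Since $G(w)>G(u)>0$, Lemma 7 supplies further hyperplanes through $z$ that move $w$ back to $u$. List all these hyperplanes in the order of their use.

(ii) Take $b$ in the interior of the interval. Then $\Phi(u,w)>0$ and $G(w)>G(u)>0$. Close the polygon of Lemma 7 by setting $u^{N+1}=u^0=w$. By (14) and Proposition 2(i), we have $\Phi(u^j,u^{j+1})>0$ for all $0\le j\le N$.

With $v^j=(tu^j+u^{j+1})/\lambda$ and $p^j=\nabla g(v^j)$, this says that $\langle u^j-v^j,z-p^j\rangle<0$. Hence there are a closed cube $K\subset S$ centered at $z$ and an $r>0$ such that

$$\langle u'-v^j,y-p^j\rangle<0\qquad\text{for } y\in K,\ \|u'-u^j\|<r,\ 0\le j\le N.$$

Let $C_j=\operatorname{conv}(K\cup\{p^j\})$. By Theorem 18, $P_{C_j}(\nabla g(u'))=p^j$ for all these $u'$. The $j$-th step therefore sends $u'$ to $\lambda v^j-tu'=u^{j+1}-t(u'-u^j)$. The polygon is an orbit, and each step multiplies small deviations from it by $-t$. ■

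Theorems 5 and 8 answer question (i). The assumption $n\ge2$ is needed in Theorem 8(i), because on the line hyperplanes with a common point coincide.

## 5 Three Sets Suffice

The lists in Theorem 8 may grow as $\lambda$ approaches the critical value, so one might hope for a larger range when the number of sets is small. Under Condition 4 this hope fails already for three sets in dimension three.

**Theorem 9** *Assume Condition 1, and let $n\ge3$ and $1+\beta<\lambda<2$. There are three polyhedral sets with a common point in $S$, a periodic control $\{i(k)\}$ using all three, and an $x^0\in S$ such that the sequence $x^{k+1}=P_{C_{i(k)},\lambda}(x^k)$ is periodic and nonconstant.*

**Proof.** We use a plane and a cone that nearly touch along a sector. Alternating between them carries the iterate along a level curve of the Bregman distance, and a half-space then sends it back.

*Step 1: Reduction to two sets.* Take $u,w$ satisfying (15), and put $\hat x=\nabla g(u)$ and $\hat y=\nabla g(w)$. The hyperplane $\{z\mid\langle u-w,z\rangle=g(u)-g(w)\}$ meets $S$, and it crosses the line through $\hat x$ and $\hat y$ in one point. Choose $z\in S$ on this hyperplane and off that line. By (16),

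$$D_f(z,\hat x)=D_f(z,\hat y),\qquad \Phi(u,w)>0.\tag{17}$$

The inequality persists when $u$ is perturbed. By Proposition 2(ii), every point close enough to $\hat x$ is therefore mapped exactly to $\hat y$ by the relaxed projection onto some half-space containing $z$. It remains to lead $\hat y$ close to $\hat x$ by means of two sets containing $z$.

*Step 2: The plane.* Bregman distances and formula (2) are preserved by affine changes of coordinates. We may thus assume that

$$z=0,\qquad\hat x=(0,1,0,\dots,0),\qquad\hat y=(1,1,0,\dots,0).$$

Let $B$ be the plane of the first two coordinates, identified with $R^2$. By Theorem 17, $f|_B$ is Legendre and its conjugate $\bar g$ is finite. For $x\in S$ let $\pi(x)$ consist of the first two components of $\nabla f(x)$. By Theorem 18,

$$P_B(x)=\nabla\bar g(\pi(x)).\tag{18}$$

For $x\in B\cap S$ we have $\bar g(\pi(x))=D_f(0,x)-f(0)$. By (17), $\bar g$ takes the same value $\gamma$ at $\xi^-=\pi(\hat x)$ and $\xi^+=\pi(\hat y)$. At both points $\partial_2\bar g=1$, and

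$$\xi_1^+-\xi_1^-=\langle\nabla f(\hat y)-\nabla f(\hat x),\hat y-\hat x\rangle>0.$$

Consider

$$\Gamma=\{\xi\in R^2\mid\xi_1^-\le\xi_1\le\xi_1^+,\ \bar g(\xi)=\gamma,\ \partial_2\bar g(\xi)\ge0\}.$$

This set is compact, since $\bar g$ has compact sublevel sets. By strict convexity it has at most one point with any given first coordinate. The convex function $\xi_1\mapsto\min_{\xi_2}\bar g(\xi_1,\xi_2)$ is smaller than $\gamma$ at $\xi_1^-$ and $\xi_1^+$, hence also between them. So $\partial_2\bar g>0$ on $\Gamma$. Fix a compact neighborhood $K$ of $\Gamma$ on which $\partial_2\bar g>0$.

*Step 3: The cone.* For $M>0$ let

$$A_M=\operatorname{cl}\{x\mid x_2>0,\ x_3\ge x_2\exp(Mx_1/x_2-M^2)\}.$$

This is a closed convex cone, so it contains $z=0$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $\xi\in K$.

For $\xi\in K$ the point $x=\nabla\bar g(\xi)\in B$ has $x_2>0$ and $x_3=0$. It lies outside $A_M$, at distance $o(1)$ from it. By Lemma 19, $p=P_{A_M}(x)=x+o(1)$. Thus, for large $M$, we have $p_2>0$, and $\nabla f(x)-\nabla f(p)$ is a nonzero outer normal to $A_M$ at $p$, of length $o(1)$. Its first two components form a positive multiple of $(1,\,1/M-p_1/p_2)$.

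By (18), the map $P_BP_{A_M,\lambda}$ acts in the coordinate $\xi$ as

$$F_M(\xi)=\xi+\delta_M(\xi)\,\big(-1,\ x_1/x_2+o(1)\big),\tag{19}$$

where $\delta_M$ is continuous and positive on $K$, and $\delta_M=o(1)$. The vector $(-1,x_1/x_2)$ is orthogonal to $\nabla\bar g(\xi)=(x_1,x_2)$. Since $\nabla\bar g$ is uniformly continuous near $K$, it follows that

$$\bar g(F_M(\xi))-\bar g(\xi)=o(1)\,\delta_M(\xi).\tag{20}$$

Iterate $F_M$ from $\xi^0=\xi^+$, and stop at the first index $J=J(M)$ for which $\xi^J\notin K$ or $\xi_1^J\le\xi_1^-$. This index is finite because $\min_K\delta_M>0$. By (19), the values of $\delta_M$ used add up to at most $\xi_1^+-\xi_1^-+o(1)$. By (20), $\bar g(\xi^J)=\gamma+o(1)$. Moreover $\xi^J$ is within $o(1)$ of $K$, and $\xi_1^--o(1)\le\xi_1^J\le\xi_1^+$.

Every cluster point of $\xi^{J(M)}$ therefore belongs to $\Gamma$. For large $M$ it follows that $\xi^J\in K$, so the iteration stopped because $\xi_1^J\le\xi_1^-$. Hence $\xi^{J(M)}\to\xi^-$, which means that

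$$(P_BP_{A_M,\lambda})^{J(M)}(\hat y)\to\hat x.\tag{21}$$

*Step 4: Closing the orbit.* Fix $M$ so that the left-hand side of (21) lies in an open neighborhood of $\hat x$ on which Step 1 applies. The map $P_{B,\lambda}$ preserves $\pi(x)$, hence $P_B(x)$, and it multiplies $\nabla f(x)-\nabla f(P_B(x))$ by $-t$. So $P_{B,\lambda}^N\to P_B$ locally uniformly on $S$. For large $N$ the point

$$x'=(P_{B,\lambda}^NP_{A_M,\lambda})^J(\hat y)$$

lies in the same neighborhood. Step 1 gives a half-space $L\ni z$ with $P_{L,\lambda}(x')=\hat y\neq x'$. This closes a nonconstant orbit for the sets $A_M,B,L$.

Finally, each nontrivial projection $x\mapsto p$ onto $A_M$ in this orbit determines a half-space $\{y\mid\langle\nabla f(x)-\nabla f(p),y-p\rangle\le0\}$ containing $A_M$. Replace $A_M$ by the intersection of these finitely many half-spaces. By Theorem 18 the orbit is unchanged. ■

We do not know whether two sets suffice, nor the critical parameter for a fixed number of sets under strictly cyclic control.

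## 6 Functions That Admit Overrelaxation

**Theorem 10** *For every Legendre function with finite conjugate,*

$$\beta-\log(1+\beta)\le\alpha\le\beta.\tag{22}$$

**Proof.** For the upper bound, fix $v,h$ and put $F(s)=D_g(v+sh,v)-D_g(v-\alpha sh,v)$. With $u=v+sh$ and $w=v-\alpha sh$, direct expansion gives

$$(1+\alpha)\big(sF'(s)-F(s)\big)=D_g(w,u)-\alpha D_g(u,w)\ge0.$$

So $F(s)/s$ is nondecreasing for $s>0$. Its limit at $0$ is $F'(0)=0$, hence $F(1)\ge0$. This is the inequality in (4) with $t=\alpha$.

For the lower bound, fix $u\ne w$ and put $\varphi(s)=D_g(w+s(u-w),w)$. Write

$$d_1=D_g(u,w)=\varphi(1),\qquad d_2=D_g(w,u)=\varphi'(1)-\varphi(1).$$

Apply (4) with $t=\beta$, $v=w+r(u-w)$ and $h=w-v$, where $r>0$. The result is $\varphi((1+\beta)r)\le(1+\beta)r\,\varphi'(r)$. On the other hand, convexity gives $\varphi(s)\ge sd_1+(s-1)d_2$. With $s=(1+\beta)r$ we obtain

$$\varphi'\Big(\frac{s}{1+\beta}\Big)\ge d_1+\Big(1-\frac1s\Big)d_2.$$

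Integrating over $1\le s\le1+\beta$ and using $\varphi\ge0$ yields

$$(1+\beta)d_1\ge\beta d_1+(\beta-\log(1+\beta))\,d_2.$$

Thus $d_1/d_2\ge\beta-\log(1+\beta)$. ■

In particular, for $S=R^n$ the critical parameter of (2) is at least that of (3), and one of them exceeds $1$ if and only if the other does. Example 15 shows that they can differ. The functions for which they exceed $1$ form a class familiar from Caffarelli's regularity theory for the Monge–Ampère equation [6].

**Corollary 11** *Let $n\ge2$ and let $f$ be Legendre with finite conjugate.*

*(i) The cyclic algorithm with steps (2) converges for some fixed $\lambda>1$, from every point of $S$ and on every problem with a solution in $S$, if and only if $f$ is finite on $R^n$ and its Monge–Ampère measure is doubling.*

*(ii) It does so for every $\lambda\in(0,2)$ if and only if $f$ is a quadratic polynomial.*

**Proof.** By Theorems 5 and 8, the two convergence properties are equivalent to $\beta>0$ and to $\beta=1$, respectively.

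(i) By (22), $\beta>0$ if and only if $\alpha>0$. Suppose that $\alpha>0$, and let $\varphi(s)=D_g(se,0)$ for a unit vector $e$. Then $s\varphi'(s)-\varphi(s)=D_g(0,se)\ge\alpha\varphi(s)$, so

$$\varphi(s)\ge s^{1+\alpha}\varphi(1)\qquad\text{for } s\ge1.\tag{23}$$

Hence $g$ grows superlinearly and $f$ is finite. For finite $f$, Theorem 20 identifies $\alpha>0$ with the doubling property.

(ii) Quadratics have $\beta=1$. Conversely, if $\beta=1$, then (4) applied to $h$ and $-h$ gives $g(v+h)-g(v-h)=2\langle\nabla g(v),h\rangle$. Differentiation in $h$ gives $\nabla g(v+h)+\nabla g(v-h)=2\nabla g(v)$. The continuous map $\nabla g$ is therefore affine, so $g$ and $f$ are quadratic. ■

Both behaviors occur at the critical value itself: there is convergence when $\beta=0$, and failure when $\beta=1$.

## 7 Examples

Let $n\ge2$. For a separable function $f(x)=\sum_jf_j(x_j)$, definitions (4) and (5) give $\beta(f)=\min_j\beta(f_j)$ and $\alpha(f)=\min_j\alpha(f_j)$.

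**Example 12 (Entropy).** The function $\sum_jx_j\log x_j$ has a finite conjugate, but its zone is not $R^n$. Its critical parameter is $1$. Thus the parameter range of the entropy algorithm in [7, Section 5] cannot be enlarged uniformly over consistent linear systems.

**Example 13 (Bounded curvature).** Let $f$ be $\mu$-strongly convex on $R^n$ with $L$-Lipschitz gradient, and put $\varphi(s)=f(y+s(x-y))$. Then, for $t\geq0$,

$$D_f(x,y)-tD_f(y,x)=\int_0^1\big(1-(1+t)s\big)\varphi''(s)\,ds\ge\frac{\mu-Lt^2}{2(1+t)}\,\|x-y\|^2.$$

So $\beta\ge\alpha\ge\sqrt{\mu/L}$. Now let each $f_j(s)$ equal $\mu s^2/2$ for $s\le0$ and $Ls^2/2$ for $s\ge0$. Taking $v=0$ and $h=(1,0,\dots,0)$ in (4) gives $\beta\le\sqrt{\mu/L}$. The smallest critical parameter in this class is therefore exactly $1+\sqrt{\mu/L}$, for both relaxations.

**Example 14 (Polynomials).** Let $f$ be a strictly convex polynomial of degree at most $2k$. Let $\zeta_k$ be the largest zero of the Legendre polynomial $\ell_k$. Parametrize a segment by $[-1,1]$ and let $\varphi$ be the restriction of $f$ to it. The two Bregman distances between the endpoints are $\int_{-1}^1(1\mp s)\varphi''(s)\,ds$.

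We use the classical Gauss quadrature argument for ratios of this type. The $k$-point rule is exact for both integrals and has positive weights, so

$$\alpha\ge\frac{1-\zeta_k}{1+\zeta_k}.\tag{24}$$

The argument for (23), applied to $f$, now shows that $g$ is finite. Both relaxations thus converge for $0<\lambda<2/(1+\zeta_k)$, whatever the dimension and the coefficients of $f$. Equality holds in (24) for the separable function with $f_j''(s)=(\ell_k(s)/(s-\zeta_k))^2$. For $k=2$ this recovers the value $\alpha(s^4)=2-\sqrt3$ given in [2].

**Example 15 (Powers).** Let $f(x)=\frac1p\sum_j|x_j|^p$ with $1<p<\infty$, so that $g(u)=\frac1q\sum_j|u_j|^q$ with $1/p+1/q=1$. Both constants are independent of $n$. It is known that $\alpha>0$, see Kindermann [14] and Nilsson and Giselsson [17]. For $p\ne2$, both critical parameters therefore lie strictly between $1$ and $2$.

Take $p=4/3$, so that $q=4$ and $\alpha=2-\sqrt3$. For $0<t<1$, homogeneity reduces (4) to the scalar case $v=1$, where it reads

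$$(1-t^4)h^2+4(1+t^3)h+6(1-t^2)\ge0\qquad\text{for all }h.$$

The discriminant condition is $2(1-t+t^2)^2\le3(1-t)^2(1+t^2)$, that is, $t+1/t\ge1+\sqrt3$. The critical parameters of (2) and (3) are thus

$$1+\beta=\frac{3+\sqrt3-\sqrt{2\sqrt3}}2=1.4354\ldots,\qquad 1+\alpha=3-\sqrt3=1.2679\ldots$$

At $\lambda=1.4$, for instance, the cyclic Censor–Herman algorithm solves every consistent linear system, whereas the De Pierro–Iusem algorithm cycles on some of them.

For every $p$ and either relaxation, a parameter $\lambda<2$ above the critical one can even make the iterates grow geometrically. To see this, take a scalar pair $(u_1,w_1)$ satisfying (15), and let $c_1=c(u_1,w_1)$. If $c_1\neq0$, add the second coordinates $u_2=s$ and $w_2=s(1-\eta)$. Set all remaining coordinates to zero.

The second coordinate contributes $s^q(\eta+o(\eta))$ to each side of (15). Take $\eta$ small and of sign opposite to $c_1$, and choose $s>0$ so that $c(u,w)=0$. Then $s^q\eta$ stays bounded as $\eta\to0$, so (15) persists. With $z=0$ we have $\Phi(u,w)=0$ and $G(w)>G(\rho u)>0$ for some $\rho>1$.

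By Lemma 7, a list of hyperplanes through $0$ moves $u$ to $\rho u$. These steps commute with positive scaling. On this system $Ax=0$, the dual iterate after $k$ sweeps is $\rho^ku$.

## 8 Appendix: Background on Legendre Functions

**Definition 16** *A closed proper convex function $f$ is Legendre if $S=\operatorname{int}(\operatorname{dom}f)$ is nonempty, $f$ is differentiable and strictly convex on $S$, and $\|\nabla f(x)\|\to\infty$ as $x\in S$ approaches a boundary point of $S$.*

The following facts are in Rockafellar [18, Theorems 23.9, 26.1 and 26.5] and Bauschke and Borwein [3, Sections 2 and 3].

**Theorem 17** *If $f$ is Legendre, so is $g=f^*$. The map $\nabla f:S\to\operatorname{int}(\operatorname{dom}g)$ is a homeomorphism with inverse $\nabla g$, and $D_f(x,y)=D_g(\nabla f(y),\nabla f(x))$ for $x,y\in S$. The restriction of $f$ to an affine subspace meeting $S$ is Legendre. The function $g$ is finite on $R^n$ if and only if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

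**Theorem 18** *Let $f$ be Legendre, let the closed convex set $\Omega$ meet $S$, and let $x\in S$. Then $P_\Omega(x)$ exists, and it is the unique $p\in\Omega\cap S$ with $\langle\nabla f(x)-\nabla f(p),y-p\rangle\le0$ for all $y\in\Omega$.*

**Lemma 19** *Assume Condition 1. Then $P_\Omega(x)$ is continuous in $x\in S$, and $P_H(x)$ is jointly continuous in $x$ and the hyperplane $H$. If $x^l\to x$ in $S$ and $\operatorname{dist}(x^l,\Omega_l)\to0$, then $P_{\Omega_l}(x^l)\to x$.*

**Proof.** In each case we have points $x^l\to x$, sets $\Omega_l$, and points $y^l\in\Omega_l$ converging to the claimed limit $p\in S$. For $p^l=P_{\Omega_l}(x^l)$,

$$D_f(p^l,x^l)\le D_f(y^l,x^l)\to D_f(p,x).$$

The superlinear growth of $f$ makes $\{p^l\}$ bounded. By lower semicontinuity, each cluster point $p'$ satisfies $D_f(p',x)\le D_f(p,x)$. In the first two cases $p'$ belongs to the limiting set, so $p'=p$ by uniqueness. In the third case $D_f(p',x)=0$, so $p'=x$. ■

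Let $f$ be finite, differentiable and strictly convex on $R^n$. Its *Monge–Ampère measure* $\nu_f$ assigns to a Borel set $E$ the volume of $\nabla f(E)$. Its *sections* are the bounded convex sets $\Sigma=\{y\mid D_f(y,x)<r\}$, $r>0$. The measure is *doubling* if there is a constant $K$ with $\nu_f(\Sigma)\le K\nu_f(\frac12\Sigma)$ for all sections, where $\frac12\Sigma$ is the dilate of $\Sigma$ about its center of mass. The next result is due to Gutiérrez and Huang [13] and Forzani and Maldonado [9], [10].

**Theorem 20** *For such an $f$, the measure $\nu_f$ is doubling if and only if there is a constant $K'$ with $D_f(x,y)\le K'D_f(y,x)$ for all $x,y\in R^n$.*
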